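\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ent}{\mathsf{h}}
\renewcommand{\Pr}{\mathbb{P}}

\begin{document}

\title{The exact boundary between pure and approximate\\ differential privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A curator with a confidential database of at most $n$ elements can promise $\eps$-differential privacy or its relaxation, $(\eps,\delta)$-differential privacy. De~\cite{De12} showed that the second promise is strictly weaker even when $\delta=2^{-o(n)}$. We determine how small $\delta$ must be for the difference to disappear. We consider non-interactive mechanisms with arbitrary universe and range, and neighboring databases differ by the insertion or deletion of one element.

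For fixed $0<\eps\le\eps'$, let
\[
B=1+e^{K\eps}\,\frac{(K-1)^{K-1}}{K^K},\qquad\text{where}\quad K=\min\Big\{\frac{\eps'}{\eps},\ \frac1{1-e^{-\eps}}\Big\}.
\]
If $\beta>B$, then every $(\eps,\beta^{-n})$-differentially private mechanism is within statistical distance $2^{-\Omega(n)}$ of an $\eps'$-differentially private one. If $\beta<B$, then some such mechanism is at distance $1-2^{-\Omega(n)}$ from all of them. In particular:
\begin{itemize}
\item The threshold for removing $\delta$ with no loss in $\eps$ is $(1+e^\eps)^{-n}$, up to subexponential factors.
\item At $\delta=e^{-\eps n}$ the cost of removing $\delta$ jumps. Exponentially below this value $\eps'=\eps/(1-e^{-\eps})$ suffices, and exponentially above it no constant $\eps'$ does.
\end{itemize}

Next, we let $\eps$ tend to zero with $n$. If $\eps n\ge\ln^3n$ and $6\eps n\le\ln(1/\delta)\le n/40$, the best possible $\eps'$ is $\Theta(\eps n/\ln(1/\delta))$. Finally, for $\rho$-concentrated differential privacy with $(\ln^3n)/n^2\le\rho\le1/n$, the best possible $\eps'$ is $\Theta((\rho n)^{2/3})$. The conversions hold for every universe but are not computationally efficient. The matching lower bounds use universes of size doubly exponential in $n$.
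\end{abstract}

\section{Introduction}

A trusted curator holds a database and publishes a randomized function of it. The two standard guarantees for the people in the database are $\eps$-differential privacy~\cite{DMNS06}, also called \emph{pure} privacy, and $(\eps,\delta)$-differential privacy~\cite{DKMMN06}, also called \emph{approximate} privacy. It is tempting to think of an approximately private mechanism as a pure one which malfunctions with tiny probability. De~\cite{De12}, building on~\cite{HT10,MMPRTV10}, showed that this picture is wrong even for $\delta=2^{-o(n)}$, where $n$ is the size of the database. For such $\delta$, an approximately private mechanism can answer some low-sensitivity queries with less noise than any pure one, and it can reveal far more information about its input.

This leaves the converse question. Is there a $\delta>0$, depending only on $n$ and $\eps$, for which the picture is right? The difficulty is that the definition allows a different exceptional event for each pair of neighboring databases. When the universe of data elements is large, a database has so many neighbors that these events can cover all of its outputs.

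We show that such a $\delta$ exists, and we find its exact exponent. Three structural conclusions follow.
\begin{itemize}
\item For fixed $\eps$, the two definitions agree up to exponentially small statistical distance once $\delta=2^{-\omega(n)}$. So no problem, over any universe, separates them by more than this in that range.
\item For small $\eps$ and large universes, they differ even when $\delta$ is so small that group privacy applies to every pair of databases.
\item Concentrated differential privacy with parameter $1/n$, which is what Gaussian noise of order $\sqrt n$ provides, is statistically close to pure privacy with a constant parameter, whatever the arity of the query.
\end{itemize}

To state the results we need some definitions. As in~\cite{De12}, a database is a histogram $x\in(\mathbb Z^+)^d$ with nonnegative integer entries. The number $d$ is the universe size, and $|x|=\|x\|_1$ is the size of the database. Throughout, \emph{database} means a database of size at most $n$. The distance between $x$ and $x'$ is $\|x-x'\|_1$, and they are \emph{neighbors} if it is $1$. Unlike~\cite{De12}, we measure privacy in base $e$.

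\begin{definition}
A mechanism $M$ assigns to each database $x$ a probability distribution $M_x$ on a fixed measurable space, called its range. The distance between two mechanisms with the same range is $\max_x\sup_S|M_x(S)-M'_x(S)|$.
\end{definition}

\begin{definition}
$M$ is $(\eps,\delta)$-differentially private if $M_x(S)\le e^\eps M_{x'}(S)+\delta$ for all neighbors $x,x'$ and all measurable $S$. It is $\eps$-differentially private if this holds with $\delta=0$.
\end{definition}

The next definition is the zero-concentrated form, due to Bun and Steinke~\cite{BS16}, of a notion of Dwork and Rothblum~\cite{DR16}. Here $D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\E_Q[(dP/dQ)^\alpha]$ is the R\'enyi divergence, taken to be infinite unless $P\ll Q$.

\begin{definition}
$M$ is $\rho$-concentrated differentially private if $D_\alpha(M_x\|M_{x'})\le\rho\alpha$ for all neighbors $x,x'$ and all $\alpha>1$.
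\end{definition}

For $0<\eps\le\eps'$ and $K\ge1$, with the convention $0^0=1$, put
\[
b(K)=e^{K\eps}\frac{(K-1)^{K-1}}{K^K},\qquad K^*=\frac1{1-e^{-\eps}},\qquad
B(\eps,\eps')=1+b\big(\min\{\eps'/\eps,K^*\}\big).
\]
As $\eps'$ grows from $\eps$ to $K^*\eps$, the number $B(\eps,\eps')$ decreases continuously from $1+e^\eps$ to $e^\eps$. Note that $K^*\eps<\eps+1$. Our main result is the following.

\begin{theorem}\label{thm:main}
Fix $0<\eps\le\eps'$ and $\beta>1$. Let $n$ be sufficiently large and $\delta=\beta^{-n}$.
\begin{enumerate}
\item If $\beta>B(\eps,\eps')$, then every $(\eps,\delta)$-differentially private mechanism, with any universe size and any range, is within distance $2^{-\Omega(n)}$ of an $\eps'$-differentially private mechanism.
\item If $\beta<B(\eps,\eps')$, then some $(\eps,\delta)$-differentially private mechanism with $d=2^{2^{O(n)}}$ is at distance $1-2^{-\Omega(n)}$ from every $\eps'$-differentially private mechanism.
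\end{enumerate}
The implied constants, and how large $n$ must be, depend only on $\eps,\eps',\beta$.
\end{theorem}

The bounds behind this theorem are not asymptotic, so they also apply when $\eps$ depends on $n$.

\begin{theorem}\label{thm:small}
Let $n$ be sufficiently large, $\eps n\ge\ln^3n$, and $6\eps n\le L\le n/40$.
\begin{enumerate}
\item Every $(\eps,e^{-L})$-differentially private mechanism is within distance $1/n$ of a $(12\eps n/L)$-differentially private mechanism.
\item Some $(\eps,e^{-L})$-differentially private mechanism with $d=2^{2^{O(n)}}$ is at distance at least $1-2/n$ from every $(\eps n/(20L))$-differentially private mechanism.
\end{enumerate}
\end{theorem}

For concentrated privacy the same methods give a different exponent.

\begin{theorem}\label{thm:cdp}
Let $n$ be sufficiently large and $(\ln^3n)/n^2\le\rho\le1/n$.
\begin{enumerate}
\item Every $\rho$-concentrated differentially private mechanism is within distance $1/n$ of a $40(\rho n)^{2/3}$-differentially private mechanism.
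\item Some $\rho$-concentrated differentially private mechanism with $d=2^{2^{O(n)}}$ is at distance at least $1-2/n$ from every $10^{-7}(\rho n)^{2/3}$-differentially private mechanism.
\end{enumerate}
\end{theorem}

We now compare these results with earlier work.
\begin{enumerate}
\item The general conversions known to us depend on the range. If the range is finite, mixing in a uniformly random output removes a $\delta$ which is small compared with the reciprocal of its size; see~\cite{HC22}. Lin, Wang, Ma and Wang~\cite{LWMW25} treat bounded ranges in Euclidean space by also perturbing the output, with $\ln(1/\delta)$ growing with the dimension. In the local model, where each randomizer sees one element, Bun, Nelson and Stemmer~\cite{BNS18} showed that a small $\delta$ can be removed from non-interactive protocols. We do not know of an earlier conversion for general mechanisms on $n$ elements that keeps $\eps$ within a constant factor and depends on neither the universe nor the range.
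\item Other results preserve accuracy for a particular kind of query. Steinke and Ullman~\cite{SU16} determine how the cost of one-way marginals depends on $\delta$. Bun and Steinke~\cite[Section 7]{BS16} pass from concentrated to pure privacy for linear queries by means of packings and the exponential mechanism. Our conversions preserve the whole output distribution.
\item It is well known that a mechanism with $\delta$ somewhat above $e^{-\eps n}$ can output an element shared by the entire database, and that a pure mechanism over a large universe cannot; see~\cite{BNS13} for this kind of separation. This accounts for the second part of Theorem~\ref{thm:main} when $\eps'\ge K^*\eps$. The new lower bounds are those below $e^{-\eps n}$. Like the queries of~\cite{MMPRTV10,De12}, they use the truncated distance to a fixed family of databases.
\item Our conversions start from McShane's extension formula~\cite{McS34} applied to log-densities, an idea used by Borgs, Chayes, Smith and Zadik~\cite{BCSZ18} to extend pure mechanisms to larger domains. Comparing two databases through their common part is familiar from work on down sensitivity and privacy wrappers~\cite{RS16,LRSS25}. These two ideas suffice for the case $\eps'=\eps$. The other cases rest on an averaging argument, Lemma~\ref{lem:avg}.
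\end{enumerate}

We do not treat interactive mechanisms or running time. We also do not determine the thresholds for small universes, where a larger $\delta$ may be removable.

\section{Conversion by Lipschitz extension}\label{sec:ext}

In this section, we give a criterion for a mechanism to be close to a pure one, and we apply it to the case $\eps'=\eps$.

There are finitely many databases, so each $M_x$ has a density $p_x$ with respect to the measure $\sum_xM_x$. The \emph{mass} of a nonnegative function on the range is its integral with respect to this measure. Inequalities between functions are pointwise, and $a_+=\max\{a,0\}$. We write $0$ for the empty database, and $y\le x$ if $y$ is obtained from $x$ by deleting elements.

The mechanism is $(\eps,\delta)$-differentially private exactly when $(p_x-e^\eps p_{x'})_+$ has mass at most $\delta$ for all neighbors $x,x'$. Summing along a path gives group privacy: if $x,x'$ are at distance $s$, then
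\begin{equation}\label{eq:group}
(p_x-e^{\eps s}p_{x'})_+\quad\text{has mass at most}\quad s\,e^{\eps s}\delta .
\end{equation}
Whenever we compare two databases $x,x'$ in a conversion, we let $y$ be their coordinatewise minimum and write
\begin{equation}\label{eq:pair}
r=|x|-|y|,\qquad r'=|x'|-|y|,\qquad \ell=r+r'=\|x-x'\|_1 .
\end{equation}

\begin{lemma}\label{lem:env}
Let $\eps',\eta>0$. Suppose that for each $x$ there are functions $u_x,v_x\ge0$ of mass at most $\eta$ such that, for all $x,x'$,
\begin{equation}\label{eq:goal}
p_x-u_x\le e^{\eps'\|x-x'\|_1}\,(p_{x'}+v_{x'}).
\end{equation}
Then $M$ is within distance $2(1+1/\eps')\eta$ of an $\eps'$-differentially private mechanism.
\end{lemma}

The point of the hypothesis is that each error function belongs to one database and not to a pair.

\begin{proof}
Define
\[
q_{x'}=\max_x\ e^{-\eps'\|x-x'\|_1}(p_x-u_x)_+ .
\]
By the triangle inequality, $q_x\le e^{\eps'}q_{x'}$ for neighbors $x,x'$. The definition and~\eqref{eq:goal} give $p_x-u_x\le q_x\le p_x+v_x$. So the mass $Z_x$ of $q_x$ lies in $[1-\eta,1+\eta]$.

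Let $\kappa=\eta(e^{\eps'}+1)/(e^{\eps'}-1)$. Then $(\kappa+\eta)/(\kappa-\eta)=e^{\eps'}$ and $\kappa\le\eta(1+2/\eps')$. Put
\[
p'_x=\frac{q_x+(1+\kappa-Z_x)\,p_0}{1+\kappa}.
\]
This is a probability density. The coefficient $1+\kappa-Z_x$ lies in $[\kappa-\eta,\kappa+\eta]$, so both terms of the numerator change by a factor of at most $e^{\eps'}$ between neighbors. Hence $p'$ defines an $\eps'$-differentially private mechanism. Finally $p_x-p'_x\le(\kappa p_x+u_x)/(1+\kappa)$, so its distance from $M$ is at most $\kappa+\eta$.
\end{proof}

For nearby databases, a union bound over sub-databases gives~\eqref{eq:goal}.

\begin{claim}\label{clm:near}
Let $M$ be $(\eps,\delta)$-differentially private and let $t\ge0$ be an integer. There are functions $u^t_x,v^t_x\ge0$ of mass at most
\[
\xi_t=n\delta\sum_{i\le t}\binom ni e^{\eps i}\ \le\ n\delta\,(1+ne^\eps)^t
\]
for which~\eqref{eq:goal} holds whenever $\eps'\ge\eps$ and $\|x-x'\|_1\le t$.
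\end{claim}

\begin{proof}
With the sums running over all $w\le x$ such that $|x|-|w|\le t$, let
\[
u^t_x=\sum_w\big(p_x-e^{\eps(|x|-|w|)}p_w\big)_+,\qquad
v^t_x=\sum_w\big(p_w-e^{\eps(|x|-|w|)}p_x\big)_+ .
\]
At most $\binom ni$ databases $w\le x$ have $|x|-|w|=i$, so~\eqref{eq:group} bounds the masses. In the notation~\eqref{eq:pair}, if $\ell\le t$, then
\[
p_x-u^t_x\le e^{\eps r}p_y\le e^{\eps r}\big(e^{\eps r'}p_{x'}+v^t_{x'}\big)\le e^{\eps\ell}\big(p_{x'}+v^t_{x'}\big).\qedhere
\]
\end{proof}

Taking $t=2n$ covers every pair, and Lemma~\ref{lem:env} gives the following.

\begin{theorem}\label{thm:lossless}
Every $(\eps,\delta)$-differentially private mechanism is within distance $2(1+1/\eps)\,n\,(1+e^\eps)^n\,\delta$ of an $\eps$-differentially private mechanism.
\end{theorem}

\subsubsection*{Consequences of the conversion}

Fix $\eps$ and let $\delta=\beta^{-n}$ for a fixed $\beta>1+e^\eps$. Suppose an $(\eps,\delta)$-differentially private mechanism meets some accuracy requirement with probability $p$ on every database. Then an $\eps$-differentially private mechanism meets the same requirement with probability $p-2^{-\Omega(n)}$. The query and the notion of noise are arbitrary. Thus every lower bound for pure privacy carries over to this $\delta$, however it was proved, with only an exponentially small change in the success probability.

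All our conversions also apply when a database is a list of $n$ rows and neighbors differ by replacing one row, provided $\eps'$ is doubled. To see this, fix a default row and represent a list by the set of its non-default (position, row) pairs. This family of databases is closed under deletion, which is all that the proofs need. Every insertion or deletion within the family is a replacement, and every replacement moves a distance of at most $2$. We do not claim that the resulting constants are optimal in that model.

\section{Conversion by averaging over sub-databases}\label{sec:avg}

In this section, we show how a loss in $\eps$ allows a larger $\delta$.

\begin{theorem}\label{thm:upper}
Let $K\ge1$ and $\eps'\ge K\eps$, and let $t\ge0$ be an integer. Every $(\eps,\delta)$-differentially private mechanism is within distance $2(1+1/\eps')\eta$ of an $\eps'$-differentially private mechanism, where
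\[
\eta=\xi_t+(n+1)^2e^{\eps-(\eps'-K\eps)t}+3(n+1)^3\,(1+b(K))^n\,\delta .
\]
\end{theorem}

Before the proof, we explain the idea. Claim~\ref{clm:near} pays separately for each of the $\binom nr$ possible common parts $y$. Suppose we continue past $y$ and delete $j$ more elements at random. The result is a much more typical sub-database of $x$, so one error function can serve all $y$ at a lower price. The extra deletions cost a factor $e^{\eps j}$, which the loss in $\eps$ pays for.

Climbing all the way back to $x'$ would cost $e^{\eps j}$ a second time and give the wrong exponent. So we climb only until we reach a typical sub-database of $x'$. The average density of such sub-databases has bounded mass. For distant pairs it appears with a small coefficient, and we can put it into the error function $v_{x'}$.

\subsection{The averaging lemma}

We regard repeated elements of a database as distinct. Let $x^{(s)}$ be the result of deleting a uniformly random set of $s$ elements from $x$. Put
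\[
A_s(x)=\E\,p_{x^{(s)}},\qquad
R(m,r,j)=\frac{\binom mr}{\binom{r+j}r}=\frac{\binom m{r+j}}{\binom{m-r}j}\qquad(r+j\le m).
\]

\begin{lemma}\label{lem:avg}
Let $M$ be $(\eps,\delta)$-differentially private. Let $\lambda_0,\dots,\lambda_n$ and $\delta_1$ be such that $(p_x-e^{\lambda_s}p_w)_+$ has mass at most $\delta_1$ whenever $w\le x$ and $|x|-|w|=s$. Then for each $x$ there are functions $F_x,G_x,H_x\ge0$, of masses at most
\[
2n^2\delta,\qquad (n+1)^2\delta_1,\qquad (n+1)^2
\]
respectively, with the following property. Let $y\le x$, $r=|x|-|y|$, $0\le j\le|y|$ and $R=R(|x|,r,j)$. Then for some integer $s\in[j,j+r]$,
\begin{align}
p_x&\le G_x+e^{\lambda_s+\eps(r+j-s)}\big(A_j(y)+R\,F_x\big),\label{eq:down}\\
A_j(y)&\le e^{\eps r}\big(H_x+R\,F_x\big).\label{eq:up}
\end{align}
\end{lemma}

\begin{proof}
Let $m=|x|$. For a database $w$, let
\[
f_w=\sum_{w'}\big[(p_w-e^\eps p_{w'})_++(p_{w'}-e^\eps p_w)_+\big],
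\]
where $w'$ runs over the databases obtained from $w$ by one deletion. Its mass is at most $2n\delta$. Define
\[
F_x=\sum_{s=0}^{m-1}\E f_{x^{(s)}},\quad
G_x=(n+1)\sum_{s=0}^m\E\big(p_x-e^{\lambda_s}p_{x^{(s)}}\big)_+,\quad
H_x=(n+1)\sum_{s=0}^mA_s(x).
\]
These functions have the stated masses.

Now fix $y$ and $j$. Split the elements of $x$ into a copy of $y$ and a set $T$ of $r$ others. For $0\le k\le r$, let $W_k$ be obtained from $x$ by deleting $k$ random elements of $T$ and, independently, $j$ random elements of $y$. Write $P_k=\E p_{W_k}$, so that $P_r=A_j(y)$. Then $W_k$ is distributed as $x^{(k+j)}$ conditioned on an event of probability
\[
\pi_k=\binom rk\binom{m-r}j\Big/\binom m{k+j}.
\]
Hence, for every nonnegative function $g$ of a database,
\begin{equation}\label{eq:cond}
\E g(W_k)\le\pi_k^{-1}\,\E g(x^{(k+j)}).
\end{equation}

Let $k_0$ maximize $\pi_k$. In a random ordering of $x$, the number $\pi_k$ is the probability that the first $k+j$ elements include exactly $j$ elements of $y$. This always happens for some $k$. So $\sum_k\pi_k\ge1$, and $\pi_{k_0}\ge1/(n+1)$. Next, for $k<r$,
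\[
\frac{\pi_{k+1}}{\pi_k}=\frac{(r-k)(k+j+1)}{(k+1)(m-k-j)} .
\]
Thus $\pi_{k+1}-\pi_k$ has the sign of $(r-k)j-(k+1)(m-r-j)$, which is nonincreasing in $k$. The sequence $\pi_k$ is therefore unimodal, and $\pi_k\ge\pi_r=1/R$ for $k_0\le k\le r$.

We can obtain $W_{k+1}$ from $W_k$ by deleting one more random element of $T$. Therefore
\[
P_k\le e^\eps P_{k+1}+\E f_{W_k},\qquad P_{k+1}\le e^\eps P_k+\E f_{W_k}.
\]
By~\eqref{eq:cond}, $\sum_{k_0\le k<r}\E f_{W_k}\le R\,F_x$. Iterating the two inequalities gives
\[
P_{k_0}\le e^{\eps(r-k_0)}\big(A_j(y)+R\,F_x\big),\qquad
A_j(y)\le e^{\eps(r-k_0)}\big(P_{k_0}+R\,F_x\big).
\]
Take $s=k_0+j$. Applying~\eqref{eq:cond} with $k=k_0$ gives $P_{k_0}\le H_x$, and also
\[
p_x\le e^{\lambda_s}P_{k_0}+\E\big(p_x-e^{\lambda_s}p_{W_{k_0}}\big)_+\le e^{\lambda_s}P_{k_0}+G_x .
\]
Since $r-k_0=r+j-s\le r$, both~\eqref{eq:down} and~\eqref{eq:up} follow.
\end{proof}

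\subsection{The upper bounds for approximate privacy}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\Gamma=(n+1)(1+b(K))^n$ and $\theta=e^{\eps-(\eps'-K\eps)t}$. We may assume $\theta\le1$, since otherwise $\eta>1$. By~\eqref{eq:group}, Lemma~\ref{lem:avg} applies with $\lambda_s=\eps s$ and $\delta_1=ne^{\eps n}\delta$. Let
\[
u_x=u_x^t+G_x+\Gamma F_x,\qquad v_x=v_x^t+\theta\,(H_x+\Gamma F_x).
\]
Claim~\ref{clm:binom} in the appendix gives $e^\eps\le1+b(K)$, so both functions have mass at most $\eta$. By Lemma~\ref{lem:env} and Claim~\ref{clm:near}, it remains to verify~\eqref{eq:goal} for pairs with $\ell>t$.

For such a pair take $j=\min\{|y|,\lceil(K-1)\ell\rceil\}$. Either $r+j=|x|$ or $r+j\ge Kr$. So Claim~\ref{clm:binom} gives
\[
e^{\eps(r+j)}R(|x|,r,j)\le\Gamma .
\]
In the same way $R(|x'|,r',j)\le\Gamma$. Apply~\eqref{eq:down} to $x$ and then~\eqref{eq:up} to $x'$:
\[
p_x-G_x-\Gamma F_x\le e^{\eps(r+j)}A_j(y)\le e^{\eps(\ell+j)}\big(H_{x'}+\Gamma F_{x'}\big).
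\]
Finally $e^{\eps(\ell+j)}\le e^{K\eps\ell+\eps}\le\theta e^{\eps'\ell}$, which proves~\eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
If $\eps'=\eps$, use Theorem~\ref{thm:lossless}. Otherwise, by continuity there is $K\in[1,\eps'/\eps)$ with $1+b(K)<\beta$. Let $\ent$ be the binary entropy function in base $e$. Choose $0<\gamma<1/2$ with $\ent(\gamma)+\eps\gamma<\ln\beta$, and take $t=\lfloor\gamma n\rfloor$. Then $\xi_t\le n\beta^{-n}e^{(\ent(\gamma)+\eps\gamma)n}$. All three terms of $\eta$ in Theorem~\ref{thm:upper} are now $2^{-\Omega(n)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}, part 1]
Take $K=6n/L$, $\eps'=2K\eps$ and $t=\lceil8\ln n/(K\eps)\rceil$. The hypotheses give $\eps\le K\eps\le1$ and $L\ge6\ln^3n$. Hence $b(K)\le e/K\le L/(2n)$, and $(1+b(K))^n\le e^{L/2}$. Also $t\le1+2L/\ln^2n$, so $\xi_t\le e^{-L+o(L)}$. The middle term of $\eta$ is $O(n^{-6})$, and the other two are smaller. Since $1/\eps'\le n$, the distance is $O(n^{-5})$.
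\end{proof}

\section{Lower bounds for approximate differential privacy}\label{sec:lower}

In this section, we show that the bounds above are tight. The hard problem is a weak form of private set union~\cite{GGKSSY20}. Each element of the database is the record of one person and lists some items. The mechanism \emph{succeeds} if it outputs an item listed in some record.

\begin{theorem}\label{thm:lower}
Let $\eps'>\eps>0$ and $0<\eta<1$. Put
\[
K=\min\{\eps'/\eps,K^*\},\qquad \Lambda=\frac{Ke^{-\eps}}{K-1},\qquad g=1+\frac{\ln(2/\eta^2)}\eps,\qquad
\delta=\frac{n\,e^{3\eps}\Lambda^g}{\eta\,(B(\eps,\eps')^n-1)} .
\]
There are a finite universe of records and a family of databases with the following properties. Some $(\eps,\delta)$-differentially private mechanism, defined on all databases, succeeds with probability at least $1-\eta$ on each member of the family. Every $\eps'$-differentially private mechanism succeeds with probability at most $\eta$ on some member. In particular, the two mechanisms are at distance at least $1-2\eta$.
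\end{theorem}

In the construction, every group of $r$ people shares one item. Each item can be erased by $r$ deletions, and this is what limits a pure mechanism. On the other hand, any one set of not many more than $r$ deletions erases only a tiny fraction of the items. An approximately private mechanism can charge that fraction to $\delta$.

\begin{proof}
Write $b=b(K)$ and $B=1+b$. By the binomial theorem there is $1\le r\le n$ with
\begin{equation}\label{eq:r}
\binom nr b^r\ge\frac{B^n-1}n .
\end{equation}
Put
\[
N=\binom nr,\qquad \kappa=\lceil e^{\eps'r}/\eta\rceil,\qquad Q=(1+\kappa)N,\qquad \Delta=\Big\lceil\frac{\ln(\kappa/\eta)}\eps\Big\rceil .
\]
The items are the elements of $[Q]$. A \emph{labeling} $z$ assigns distinct items $z_T$ to the $r$-subsets $T\subseteq[n]$. The record of person $i$ under $z$ is $(i,(z_T)_{T\ni i})$, and the database $x_z$ consists of these $n$ records. The universe consists of all records that arise in this way. Since $r\ge1$, the database $x_z$ determines $z$.

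We first consider an $\eps'$-differentially private mechanism $M'$. Choose $z$ uniformly and fix $T$. Let $w$ be $x_z$ with the records of the people in $T$ deleted. Then $w$ is determined by the labels other than $z_T$. Given those labels, $z_T$ is uniform on $Q-N+1>\kappa N$ items. Therefore
\[
\E_z\,M'_{x_z}(\{z_T\})\le e^{\eps'r}\,\E_z\,M'_w(\{z_T\})\le\frac{e^{\eps'r}}{\kappa N}\le\frac\eta N .
\]
Summing over $T$, the average success probability is at most $\eta$.

We next define the approximately private mechanism. For a labeling $z$ and an integer $s\ge0$, let $P_{z,s}$ be the distribution on $[Q]$ proportional to the following weights. The $N$ items used by $z$ have weight $e^{\eps(\Delta-s)_+}$, and all other items have weight $1$. For an arbitrary database $x$, let $\sigma(x)=\min_z\|x-x_z\|_1$ and fix a labeling $z(x)$ which attains the minimum. Set
\[
M_x=P_{z(x),\sigma(x)} .
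\]
On $x_z$ this mechanism succeeds with probability $e^{\eps\Delta}/(e^{\eps\Delta}+\kappa)\ge1-\eta$.

To prove privacy, let $x,x'$ be neighbors. Write $z,s$ for $z(x),\sigma(x)$ and $z',s'$ for $z(x'),\sigma(x')$. Then $|s-s'|\le1$. In passing from $P_{z,s'}$ to $P_{z,s}$, the weights and their sum all move in the same direction, each by a factor of at most $e^\eps$. So $P_{z,s}\le e^\eps P_{z,s'}$. It therefore suffices to show that the statistical distance between $P_{z,s'}$ and $P_{z',s'}$ is at most $e^{-\eps}\delta$.

If $s'\ge\Delta$, both distributions are uniform. Otherwise let $k=s'+1\le\Delta$. We have $\|x_z-x_{z'}\|_1\le s+1+s'\le2k$, so at most $k$ people have different records under $z$ and $z'$. If $z_T\ne z'_T$, then every member of $T$ is one of these people. Hence at most $\binom kr$ items are used by $z$ and not by $z'$. The two distributions have the same total weight, which is at least $Q$. Using $e^{\eps\Delta}\le e^\eps\kappa/\eta$, their statistical distance is at most
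\begin{equation}\label{eq:tv}
\binom kr\frac{e^{\eps(\Delta-k+1)}}Q\le\frac{e^{2\eps}}{\eta N}\binom kr e^{-\eps k}.
\end{equation}

It remains to bound the last two factors. A binomial probability is at most $1$, so $\binom krK^{-r}(1-1/K)^{k-r}\le1$. This rearranges to
\[
\binom kre^{-\eps k}\le(K-1)^r\Lambda^k .
\]
If $K=K^*$, then $\Lambda=1$. Otherwise $\Lambda>1$ and $\eps'=K\eps$, and $\kappa\le2e^{\eps'r}/\eta$ gives $k\le\Delta\le Kr+g$. In both cases $\Lambda^k\le\Lambda^{Kr+g}$. Since $(K-1)\Lambda^K=1/b$, we get $\binom kre^{-\eps k}\le\Lambda^gb^{-r}$. By~\eqref{eq:r}, the right side of~\eqref{eq:tv} is at most $e^{-\eps}\delta$.
\end{proof}

In both applications below $Q=2^{O(n)}$, so the universe has size at most $nQ^N=2^{2^{O(n)}}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Increasing $\eps'$ only strengthens the conclusion. So by continuity we may assume that $\eps'>\eps$, while still $\beta<B(\eps,\eps')$. Apply Theorem~\ref{thm:lower} with $\eta=e^{-\gamma n}$. The resulting $\delta$ is $B(\eps,\eps')^{-n}e^{O(\gamma n+\ln n)}$. This is at most $\beta^{-n}$ if $\gamma>0$ is a small enough constant and $n$ is large.
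\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}, part 2]
Take $\eps'=\eps n/(20L)$ and $\eta=1/n$. Since $2\le n/(20L)\le1/\eps\le K^*$, we have $K=n/(20L)$. From $b(K)\ge1/(eK)$ we get $\ln B\ge1/(4K)$, that is, $B^n\ge e^{5L}$. Also $\Lambda\le e^{2/K}$, so
\[
g\ln\Lambda\le1+\frac{40L\ln(2n^2)}{\eps n}=o(L).
\]
Theorem~\ref{thm:lower} now gives $\delta\le e^{-5L+o(L)}\le e^{-L}$.
\end{proof}

\subsubsection*{Consequences of the lower bound}

The packing argument of~\cite{HT10,De12} applies group privacy to events of constant probability. By~\eqref{eq:group}, it works just as well against approximate privacy once $\delta=o(e^{-2\eps n}/n)$. In that form it cannot separate the two definitions for such $\delta$, and one might guess that they coincide there. They do not. For example, take $\eps=n^{-1/2}$ and $\delta=e^{-n^{3/4}}$. By Theorem~\ref{thm:small}, removing this $\delta$ can require multiplying $\eps$ by $\Theta(n^{1/4})$.

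\section{Bounds for concentrated differential privacy}

In this section, we prove Theorem~\ref{thm:cdp}. As an illustration, fix $0<\eps\le1$ and take any query of $\ell_2$-sensitivity $1$, linear or not. Adding Gaussian noise of standard deviation $\varsigma$ to each coordinate gives $\rho=1/(2\varsigma^2)$~\cite{BS16}. So for $\varsigma=12\sqrt n/\eps^{3/4}$ and large $n$, this mechanism is within distance $1/n$ of an $\eps$-differentially private one, regardless of the number of coordinates.

We use three facts from~\cite{BS16}.

\begin{fact}\label{fact:bs}
Let $P,Q$ be distributions with densities $p,q$.
\begin{enumerate}
\item If $M$ is $\rho$-concentrated differentially private and $x,x'$ are at distance $s$, then $D_\alpha(M_x\|M_{x'})\le s^2\rho\alpha$ for all $\alpha>1$.
\item If $D_\alpha(P\|Q)\le\rho\alpha$ for all $\alpha>1$, then $(p-e^{\rho+2\sqrt{\rho L}}q)_+$ has mass at most $e^{-L}$ for every $L>0$.
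\item If $e^{-a}q\le p\le e^aq$, then $D_\alpha(P\|Q)\le\min\{a,\alpha a^2/2\}$ for all $\alpha>1$.
\end{enumerate}
\end{fact}

Throughout the section, $\tau=(\rho n)^{1/3}$. Thus $\rho=\tau^3/n$, $\tau\le1$, and $\tau n\ge\tau^3n\ge\ln^3n$.

\subsection{The conversion}

Concentrated privacy makes the $j$ extra deletions cheaper. They cost about $e^{\rho j^2}$ in place of $e^{\eps j}$, and we choose $j$ to take advantage of this.

\begin{proof}[Proof of Theorem~\ref{thm:cdp}, part 1]
By Fact~\ref{fact:bs} and the inequality $2\sqrt{ab}\le a+b$, the hypotheses of Lemma~\ref{lem:avg} hold with
\[
\eps=21\tau^2,\qquad\delta=e^{-100\tau n},\qquad\lambda_s=2\rho s^2+8\ln n,\qquad\delta_1=n^{-8}.
\]
Let $\eps'=40\tau^2$ and $t=\lceil16\ln n/\tau^2\rceil$. Put
\[
u_x=u^t_x+G_x+n^8e^{40\tau n}F_x,\qquad v_x=v^t_x+n^{-8}\big(H_x+e^{\tau n}F_x\big).
\]
We have $t\le17\tau n/\ln^2n$, so $\xi_t\le e^{-99\tau n}$ for large $n$. Hence $u_x$ and $v_x$ have mass $O(n^{-6})$. Since $1/\eps'\le n$, the theorem follows from Lemma~\ref{lem:env} and Claim~\ref{clm:near} once we verify~\eqref{eq:goal} for $\ell>t$. For such $\ell$ we have $n^8e^{39\tau^2\ell}\le n^{-8}e^{\eps'\ell}$. So it is enough to show that
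\begin{equation}\label{eq:cdp}
p_x-u_x\le n^8e^{39\tau^2\ell}\big(H_{x'}+e^{\tau n}F_{x'}\big).
\end{equation}

We first deal with the case $\ell\le\tau n$. Take $j=\min\{|y|,\lceil\sqrt{\ell n/\tau}\,\rceil\}$. If $j=|y|$, then $R(|x|,r,j)=1$. Otherwise
\[
R(|x|,r,j)\le(n/j)^r\le(\tau n/\ell)^{\ell/2}\le e^{\tau n}.
\]
The same bound holds for $R(|x'|,r',j)$. The integer $s$ in~\eqref{eq:down} is at most $j+r\le3\sqrt{\ell n/\tau}$, so $\lambda_s\le18\tau^2\ell+8\ln n$. The coefficient of $F_x$ in~\eqref{eq:down} is thus at most $n^8e^{39\tau^2\ell+\tau n}\le n^8e^{40\tau n}$. It follows that
\[
p_x-u_x\le n^8e^{18\tau^2\ell+\eps r}A_j(y).
\]
Applying~\eqref{eq:up} to $x'$ gives~\eqref{eq:cdp}.

We next deal with the case $\ell>\tau n$, by passing through the empty database. Apply Lemma~\ref{lem:avg} to each of $x$ and $x'$, taking the sub-database to be the database itself and $j$ to be its size. This gives
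\[
p_x\le G_x+e^{\lambda_n}(p_0+F_x),\qquad p_0\le H_{x'}+F_{x'} .
\]
Here $e^{\lambda_n}=n^8e^{2\tau^3n}$, which is at most both $n^8e^{40\tau n}$ and $n^8e^{2\tau^2\ell}$. So~\eqref{eq:cdp} holds again.
\end{proof}

\subsection{The lower bound}

The mechanism of Section~\ref{sec:lower} switches abruptly from one labeling to another, which concentrated privacy does not tolerate. We replace the switch by a vote.

\begin{proof}[Proof of Theorem~\ref{thm:cdp}, part 2]
Let $r=\lceil\tau n\rceil$ and $k=\lfloor10^{-4}\tau^3n\rfloor$. A labeling $z$ now assigns an arbitrary vector $z_T\in\{-1,1\}^k$ to each $r$-subset $T\subseteq[n]$. Records, the databases $x_z$ and the distance $\sigma(x)$ are defined as before. The universe has size $2^{2^{O(n)}}$.

Let $x$ be any database and let $i\in T$. The \emph{vote} of $i$ on $T$ is obtained by adding the vectors listed for $T$ in all records of $x$ with first entry $i$, and clipping each coordinate to $[-1,1]$. Let $V_T(x)$ be the average vote of the members of $T$. Put
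\[
\phi(x)=\tfrac12\big(1-100\sigma(x)/n\big)_+ ,
\]
and let $\mu_T(x)$ be $V_T(x)$ with each coordinate clipped to $[-\phi(x),\phi(x)]$. The mechanism $M$ picks $T$ uniformly and outputs $(T,Y)$, where $Y\in\{-1,1\}^k$ has independent coordinates and mean $\mu_T(x)$.

We first prove privacy. Let $x,x'$ be neighbors. If $\phi(x)=\phi(x')=0$, then $M_x=M_{x'}$. Otherwise there are a labeling $z$ and a set $J$ of at most $n/100+1\le n/50$ people such that $x$, $x'$ and $x_z$ have the same records for everyone outside $J$. Call $T$ \emph{bad} if $|T\cap J|>r/4$. By a union bound, the probability of this is
\[
\pi\le2^r50^{-r/4}\le e^{-r/4}.
\]

All the means lie in $[-1/2,1/2]$. So changing the mean of a bit by $\gamma$ changes the logarithms of its probabilities by at most $2\gamma$. If $T$ is not bad, then each coordinate of $V_T(x)$ and of $V_T(x')$ has the sign given by $z_T$ and absolute value at least $1/2$. Hence $\mu_T(x)=\phi(x)z_T$ and $\mu_T(x')=\phi(x')z_T$, and these differ by at most $50/n$ in each coordinate. By Fact~\ref{fact:bs} and the additivity of $D_\alpha$ over independent coordinates, the divergence given $T$ is at most $5000\,\alpha k/n^2\le\alpha\rho/2$.

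If $T$ is bad, the means differ by at most $\max\{1/r,50/n\}\le50/r$ in each coordinate. The divergence given $T$ is then at most $a=100k/r\le\tau^2/100$. Averaging $e^{(\alpha-1)D_\alpha}$ over $T$, we obtain
\[
D_\alpha(M_x\|M_{x'})\le\frac{\alpha\rho}2+\frac1{\alpha-1}\ln\Big(1+\pi\big(e^{(\alpha-1)a}-1\big)\Big).
\]
If $(\alpha-1)a\le r/8$, then the inequality $e^u-1\le ue^u$ bounds the last term by $ae^{-r/8}$. This is at most $\rho/2$ for large $n$, because $r\ge\ln^3n$. If $(\alpha-1)a>r/8$, then the last term is at most $a\le8\alpha a^2/r\le\alpha\rho/2$. So $M$ is $\rho$-concentrated differentially private.

We now separate $M$ from the pure mechanisms. Say that $(T,Y)$ \emph{matches} $z$ if $\langle Y,z_T\rangle\ge k/4$. Since $\mu_T(x_z)=z_T/2$, Hoeffding's inequality shows that the output of $M$ on $x_z$ matches $z$ with probability at least $1-e^{-k/32}$.

Let $M'$ be $\eps'$-differentially private with $\eps'=10^{-7}\tau^2$, and choose $z$ uniformly. Fix $T$, and let $z'$ be $z$ with the label of $T$ drawn afresh. Then $\|x_z-x_{z'}\|_1\le2r$, and $z'$ is uniform and independent of $z_T$. By group privacy and Hoeffding's inequality,
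\[
\Pr\big[M'(x_z)\text{ begins with $T$ and matches }z\big]\le e^{2\eps'r}\,e^{-k/32}\,\Pr\big[M'(x_{z'})\text{ begins with }T\big].
\]
Since $z'$ is uniform for each $T$, the probabilities on the right sum to $1$ over $T$. For large $n$ we have $2\eps'r\le k/64$. So for some $z$, the output of $M'$ on $x_z$ matches $z$ with probability at most $e^{-k/64}$. As $k=\Omega(\ln^3n)$, the distance between $M$ and $M'$ is at least $1-2/n$.
\end{proof}

\appendix
\section{An estimate for ratios of binomial coefficients}

In this section, we prove the inequality used in Section~\ref{sec:avg}.

\begin{claim}\label{clm:binom}
Let $K\ge1$ and $b=b(K)$. Then $e^\eps\le1+b$. Further, let $0\le r\le s\le m$ be integers such that $s\ge Kr$ or $s=m$. Then
\[
e^{\eps s}\binom mr\Big/\binom sr\le(m+1)(1+b)^m .
\]
\end{claim}

\begin{proof}
Recall that $\ent(a)=-a\ln a-(1-a)\ln(1-a)$. By the concavity of the logarithm,
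\begin{equation}\label{eq:ent}
\ent(a)+a\ln b\le\ln(1+b)\qquad(0\le a\le1).
\end{equation}
The definition of $b$ says that $\ln b=K\eps-K\ent(1/K)$. So taking $a=1/K$ in~\eqref{eq:ent} gives $\eps\le\ln(1+b)$. This also proves the second assertion when $s=m$ or $r=0$.

Now suppose that $r\ge1$ and $Kr\le s\le m$. We use the standard bounds
\[
\binom mr\le e^{m\ent(r/m)},\qquad\binom sr\ge\frac{e^{s\ent(r/s)}}{s+1}.
\]
They show that the quantity in the claim is at most $(m+1)e^{\psi(s)}$, where
\[
\psi(u)=\eps u-u\,\ent(r/u)+m\,\ent(r/m).
\]
The function $\psi$ is continuous on $[Kr,m]$, and it is convex because $\psi'(u)=\eps+\ln(1-r/u)$ is increasing. Hence $\psi(s)\le\max\{\psi(Kr),\psi(m)\}$. Here $\psi(m)=\eps m\le m\ln(1+b)$. Also $\psi(Kr)=r\ln b+m\,\ent(r/m)$, which is at most $m\ln(1+b)$ by~\eqref{eq:ent} with $a=r/m$.
\end{proof}

\end{document}
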